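# Tight approximation bounds for time-dependent orienteering with limited revisits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Time-dependent orienteering asks for a tour through as many sites as possible before a deadline, when travel times depend on the moment of departure. In the formal definition of Fomin and Lingas, a tour visits each site at most once. We show that in this model, with travel times in $[1,k]$ for a fixed $k$, the best polynomial-time approximation ratio is $\Theta(\sqrt k)$ unless P = NP. Their ratio $2+\varepsilon$ therefore needs an additional hypothesis, such as free revisits.

More generally, let the travel times be finely rounded metrics that change at rate at most $\eta\le1$. Allow the algorithm $c$ visits per site, and compare it with the best tour without repetitions. Unless P = NP, the best ratio is then $\Theta(1+\min\{k^{1/(c+1)}/c,\ \eta k/\ln k\})$, with absolute constants.

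*Key words:* Time-dependent orienteering, hardness of approximation, set packing, approximation algorithms

## 1 Introduction

In *time-dependent orienteering* (TDO), a traveler collects sites until a deadline, and the duration of each trip depends on when it begins. Fomin and Lingas [9] studied the case where the longest trip takes at most $k$ times as long as the shortest. Their procedure cuts time into intervals and chooses, in each interval, a largest tour through unused sites. They state that this gives a $(2+\varepsilon)$-approximation in polynomial time for every fixed $k$.

The analysis relies on a shortcutting property. Inequality (4) in the proof of Lemma 1 of [9] requires that if a set of sites can be visited in an interval, then so can each of its subsets. This is justified if the traveler may pass through used sites, or if omitting a stop never causes a delay. The formal definition in [9] provides neither: a tour through $m$ sites consists of exactly $m$ visits, and no triangle inequality is imposed.

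The following example shows the difference.

*A path with express links.* Let $k=r^2$, let the sites be $1,\dots,n$, and let the deadline be $n-1$. A trip takes time 1 between consecutive integers and between consecutive multiples of $r$, and time $k$ otherwise. All sites can be visited. Suppose the intervals have integer length $q\ge k$ and $r(q+1)$ divides $n$. With unfavorable tie-breaking, the greedy procedure first uses up the multiples of $r$. After that it collects at most $(q/k+1)r$ sites per interval, so it finds $O(n/\sqrt k)$ sites in all.

This example is far from metric, and it defeats only one algorithm. One might hope to recover a constant ratio with a better algorithm, with metric and slowly changing travel times, or with a few repeated visits. We determine, up to constant factors, how much each of these helps.

### 1.1 Main results

A *$(\rho,c)$-approximation algorithm* returns a tour that visits no site more than $c$ times and contains at least $\mathrm{OPT}/\rho$ different sites. Here OPT is the optimum over tours without repetitions. An instance has *drift* at most $\eta$ if, up to fine rounding, its travel times form a symmetric metric at every moment and change at rate at most $\eta$. For $k\ge2$, $c\ge1$ and $0\le\eta\le1$, put

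$$\mu(k,c,\eta)=\min\left\{\frac{k^{1/(c+1)}}{c},\ \frac{\eta k}{\ln k}\right\}.$$

For fixed $k,c,\eta$ we prove that, unless P = NP, every polynomial-time $(\rho,c)$-approximation algorithm for drift at most $\eta$ has $\rho=\Omega(1+\mu)$ (Theorem 5). We also give deterministic algorithms with $\rho=O(1+\mu)$, and with $\rho=O(1+k^{1/(c+1)}/c)$ for arbitrary travel times in $[1,k]$ (Theorem 8). All hidden constants are absolute. The results hold for unrooted open and closed tours. Assuming P ≠ NP, they have three consequences.

- Without revisits the best ratio is $\Theta(\sqrt k)$. So Theorem 2 of [9], read with its formal definition, fails for all sufficiently large $k$. A slight variant of the greedy procedure of [9] is nevertheless optimal up to a constant factor.
- The lower bound $\Omega(\sqrt k)$ already holds for drift $(\ln k)/\sqrt k$. Without revisits, a ratio independent of $k$ is possible exactly when $\eta=O((\ln k)/k)$.
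- For arbitrary travel times in $[1,k]$, the number of visits per site that is necessary and sufficient for a ratio independent of $k$ is $(1+o(1))\ln k/\ln\ln k$.

Our lower bound does not apply when revisits are unlimited or when omitting a stop never causes a delay. We do not dispute the ratio $2+\varepsilon$ in those cases.

### 1.2 Related results

For fixed $k$, TDO inherits MAX-SNP-hardness from the traveling salesman problem with distances one and two, as noted in [9]. We know of no earlier lower bound for fixed $k$ that tends to infinity with $k$. The hardness of long directed paths [3] concerns paths whose length grows with the input, whereas for fixed $k$ a good tour can be assembled from pieces of constant size.

Most later approximation results allow revisits. They include the ratio $2+\varepsilon$ for undirected orienteering [4] and, recently, a constant ratio for directed orienteering and tight bounds for time windows [14]. Corsini et al. [7] give parameterized algorithms for a time-dependent model with revisits.

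The work closest to our proof concerns packing sets of size $s$. Hazan, Safra and Schwartz [10] proved a lower bound of $\Omega(s/\log s)$ using gadgets that enforce consistent labels. Lee, Svensson and Thiery [12] obtained $\Omega(s)$, unless NP ⊆ BPP, by combining lines of an affine plane with the sparsification of Lee and Manurangsi [11]. Their constant has since been improved [15].

Section 3 follows this plan, and for $c=1$ the order of its gap is known from [12]. We need perfect completeness and a gap that survives $c$ uses of each element. For the latter we replace lines by hyperplanes, as in the construction of covering arrays from covering perfect hash families [6]. The main further difficulty is that a traveler, unlike a packing, may take only part of a set. Sections 4 and 5 show that a small drift makes this unprofitable.

Our algorithm for $c>1$ uses a linear program over time blocks, as Chuzhoy, Ostrovsky and Rabani [5] do for job interval selection. It is rounded by sampling and alteration, as in Bansal et al. [2].

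## 2 Formal definitions

Let $k\ge2$ be an integer. Time is measured in *ticks* of length $1/M$, where $M$ is a positive integer, and a *moment* is a multiple of $1/M$. An instance consists of a set $S$ of $n$ sites, a deadline $t$, and a table of travel times $l(u,v,\tau)\in[1,k]$ for all distinct $u,v\in S$ and all moments $\tau\in[0,t]$. Travel times are multiples of $1/M$.

A *tour* is a sequence of *visits* $(v_1,\tau_1),\dots,(v_p,\tau_p)$ at moments in $[0,t]$ such that $v_r\ne v_{r+1}$ and

$$\tau_{r+1}\ge\tau_r+l(v_r,v_{r+1},\tau_r)\qquad(1\le r<p).$$

Thus $\tau_r$ is the moment of leaving $v_r$, and waiting is allowed. In *path*-TDO every tour is admissible. In *cycle*-TDO the traveler must also return to $v_1$ by time $t$, and the return is not counted as a visit.

The *value* of a tour is its number of different sites. A *$c$-tour* visits no site more than $c$ times. The tours of [9] are the 1-tours, and OPT is the largest value of an admissible 1-tour.

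An instance has *drift at most $\eta$* if $M\ge k$ and there are metrics $d_\tau$ on $S$ such that

(1) $|d_\tau(u,v)-d_{\tau'}(u,v)|\le\eta|\tau-\tau'|$ for all $u,v,\tau,\tau'$;

(2) $l(u,v,\tau)$ is $d_\tau(u,v)$ rounded up to a whole number of ticks.

The condition $M\ge k$ only keeps the rounding errors small in Section 6. Our reduction works for every fixed $M$, including the integer clock $M=1$.

Small drift makes shortcutting almost valid. If $\tau'=\tau+d_\tau(u,v)$, then $d_\tau(u,w)\le(1+\eta)d_\tau(u,v)+d_{\tau'}(v,w)$.

We write $[R]=\{1,\dots,R\}$. We use the following standard consequence of the PCP theorem [1] and parallel repetition [13]. For the regularity of the graph, see [8, Section 2].

**Label Cover.** *There is a positive integer $A$ such that for every integer $L\ge2$ there are integers $R\le L^A$, $D_1$ and $D_2$ for which the following problem is NP-hard. The input is a bipartite graph with all left degrees $D_1$ and all right degrees $D_2$, and a nonempty relation $\Pi_e\subseteq[R]^2$ for each edge $e$. One must distinguish the case that some labeling of the vertices by $[R]$ satisfies all the relations from the case that every labeling satisfies at most a fraction $L^{-7}$ of them.*

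## 3 A hard packing problem

Throughout this section, $c\ge1$ is fixed, $L\ge\max\{4,c\}$ is a fixed power of two, and $R\le L^A$ is as above. The objects in the first two lemmas will have constant size, so they can be found by exhaustive search.

**Lemma 1** *There are a set $U$ and blocks $B(\alpha,z)\subseteq U$, for $\alpha\in[R]$ and $z\in\mathbb F_L$, each of size $2A(c+1)L^c$, such that*

(i) *$B(\alpha,z)\cap B(\alpha,z')=\emptyset$ whenever $z\ne z'$;*

(ii) *any $c+1$ blocks with pairwise different labels $\alpha$ have a common element.*

PROOF. Put $h=2A(c+1)$ and $U=[h]\times\mathbb F_L^{c+1}$. Choose nonzero vectors $w_{i,\alpha}\in\mathbb F_L^{c+1}$ independently and uniformly, and let

$$B(\alpha,z)=\{(i,y):\langle w_{i,\alpha},y\rangle=z\}.$$

The size of the blocks and (i) are immediate. Property (ii) holds for a given set of $c+1$ labels if, for some $i$, their vectors are linearly independent. For a fixed $i$, they are dependent with probability at most

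$$\sum_{j=1}^cL^{j-c-1}<\frac1{L-1}<L^{-1/2}.$$

Hence (ii) fails with probability less than $R^{c+1}L^{-h/2}\le1$. ∎

**Lemma 2** *Let $D$ be a multiple of $2L^2$. There are three partitions of $[D]$ into groups of size $L$ such that every $F\subseteq[D]$ meets at least $\min\{|F|,D/(2L^2)\}$ of the $3D/L$ groups. Groups from different partitions are counted separately.*

PROOF. Put $N=D/L$, and choose three independent uniform partitions with numbered groups. It suffices to consider sets of size $f$ with $1\le f\le N/(2L)$.

Fix such a set $F$ and $f$ group numbers, of which $f_j$ belong to the $j$th partition. The probability that $F$ meets no other group is at most $\prod_{j=1}^3(f_j/N)^f\le(f/(3N))^{3f}$. So the probability that some set of size $f$ meets fewer than $f$ groups is at most

$$\left(\frac{eLN}{f}\right)^f\left(\frac{3eN}{f}\right)^f\left(\frac f{3N}\right)^{3f}=\left(\frac{e^2Lf}{9N}\right)^f<2^{-f}.$$

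These probabilities sum to less than 1. ∎

**Lemma 3** *Let $s=12Ac(c+1)L^c$ and $J=R^2$. Given $m$ lists, each consisting of $J$ sets of size $s$, it is NP-hard to distinguish the following cases.*

YES: *One can choose a set from each list so that the chosen sets are pairwise disjoint.*

NO: *Every collection of listed sets in which no element occurs more than $c$ times covers at most $14cms/L$ elements. The collection may contain several sets from one list.*

PROOF. Take a Label Cover instance and replace every edge by $2L^2$ parallel copies. Let $m$ be the resulting number of edges. At each vertex, arrange the incident edges into groups by Lemma 2. Give each group $g$ a private copy of the blocks of Lemma 1, denoted $B_g$, and a bijection $z_g:g\to\mathbb F_L$.

For an edge $e$ at a vertex $v$, let $H(v,e,\alpha)$ be the union of the blocks $B_g(\alpha,z_g(e))$ over the three groups $g$ at $v$ that contain $e$. Its size is $w=6A(c+1)L^c$. Give $e$ also a private set $Z_e$ of size $2(c-1)w$. The list of the edge $e=uv$ consists of the sets

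$$H(u,e,\alpha)\cup H(v,e,\beta)\cup Z_e,\qquad(\alpha,\beta)\in\Pi_e,$$

with repetitions to bring its length to $J$. Each set has size $2cw=s$.

A labeling that satisfies all relations selects one set from each list. These sets are disjoint by Lemma 1(i).

Now suppose that every labeling satisfies at most $L^{-7}m$ relations. Let $\mathcal C$ be a collection in which no element occurs more than $c$ times, and fix a defining triple $(e,\alpha,\beta)$ for each member. A group at $v$ *sees* a label if some member belonging to an edge of the group uses that label at $v$. By Lemma 1(ii), each group sees at most $c$ labels.

Call an edge *used* if it has a member in $\mathcal C$, and select one member for each used edge. Let $F(v,\alpha)$ be the set of used edges at $v$ whose selected member has label $\alpha$ at $v$. If $v$ has degree $D$, then Lemma 2 gives

$$\sum_\alpha\min\left\{|F(v,\alpha)|,\frac D{2L^2}\right\}\le\frac{3cD}L.\tag{1}$$

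Call $\alpha$ *heavy* at $v$ if $|F(v,\alpha)|\ge D/(2L^2)$. By (1), at most $6cL$ labels are heavy at $v$, and at most $3cD/L$ used edges have a label at $v$ that is not heavy. Summing over $v$, all but at most $6cm/L$ used edges have heavy labels at both ends.

Give each vertex a uniformly random heavy label, if it has one. Each used edge with two heavy labels is then satisfied with probability at least $(6cL)^{-2}$. So there are at most $(6cL)^2L^{-7}m\le cm/L$ such edges, and at most $7cm/L$ used edges in all.

Finally, the members belonging to one edge use at most $c$ labels at each end. Together they cover at most $2cw+2(c-1)w<2s$ elements. Hence $\mathcal C$ covers at most $14cms/L$ elements. ∎

## 4 Main construction

We lay out the sets as parallel lanes of a long road. Each site slowly approaches its place on the road, stays there while a punctual traveler arrives, and then recedes. A traveler who skips a site becomes slightly late, and the delay then grows geometrically.

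The parameter $\theta$ below is the reciprocal of an integer and satisfies $2/k\le\theta\le1/2$.

**Procedure** *Road*

INPUT: Lists $(X_{e,0},\dots,X_{e,J-1})$, $0\le e<m$, of sets of size $s$; parameters $k,\theta,M$;

OUTPUT: an instance of TDO.

(1) Put $W=4k/\theta$, $K=WJ+1$ and $T=mKs$. The sites form $K$ disjoint copies of $\bigcup_{e,j}X_{e,j}$, numbered $0,\dots,K-1$. The deadline is $T+k$.

(2) For $0\le\sigma<mK$ and $0\le j<J$, create a path of $s$ nodes, called *lane* $(\sigma,j)$. Its nodes lie, in order, in the *layers* $\sigma s,\dots,\sigma s+s-1$. They represent, bijectively, the sites of $X_{\lfloor\sigma/K\rfloor,j}$ in copy $(\sigma J+j)\bmod K$.

(3) Join the last node of every lane $(\sigma,j)$ to the first node of every lane $(\sigma+1,j')$. Let $\operatorname{dist}$ be the distance in the resulting undirected graph, and let $i(x)$ be the layer of node $x$.

(4) Let $a_x(\tau)$ be $\theta$ times the distance from $\tau$ to the interval $[i(x)-1,i(x)]$. For distinct sites $u,v$, put

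$$d_\tau(u,v)=\min\Big\{k,\ \min_{x,y}\big(a_x(\tau)+\operatorname{dist}(x,y)+a_y(\tau)\big)\Big\},$$

where $x$ ranges over the nodes representing $u$, and $y$ over those representing $v$. Obtain $l$ by rounding up to ticks.

Two different nodes representing the same site lie in lanes $(\sigma,j)$ and $(\sigma',j')$ for which $\sigma J+j$ and $\sigma'J+j'$ differ by a nonzero multiple of $K$. Hence $|\sigma-\sigma'|\ge W$, and their layers differ by at least $W$.

Call a node $x$ *near* at time $\tau$ if $a_x(\tau)<k$. In that case

$$|\tau-i(x)|<k/\theta+1\le2k/\theta.\tag{2}$$

Since $2(k/\theta+1)+k\le W$, we obtain the following property.

(∗) *If $x$ and $y$ represent the same site, $x$ is near at $\tau$, $y$ is near at $\tau'$, and $|\tau-\tau'|<k$, then $x=y$.*

The function $d_\tau$ is symmetric, takes values in $[1,k]$ on distinct sites, and changes at rate at most $2\theta$. To check the triangle inequality for distinct $u,v,w$, we may assume that $d_\tau(u,v)$ and $d_\tau(v,w)$ are both less than $k$. By (∗), the two minima are attained at the same node of $v$. The inequality then follows from the one for $\operatorname{dist}$. Thus, for $M\ge k$, the instance has drift at most $2\theta$.

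## 5 Inapproximability analysis

A *traversal* of a lane is a sequence of $s$ consecutive visits to the sites of that lane, in their order along the lane.

**Lemma 4** *Consider any tour in the instance produced by Road, and its visits during a period $[jk,(j+1)k)$. All but at most $2s+15(\ln k)/\theta$ of these visits can be partitioned into traversals of lanes.*

PROOF. Let the visits be $(v_1,\tau_1),\dots,(v_p,\tau_p)$, where we may assume $p\ge2$. For $r<p$ we have $d_{\tau_r}(v_r,v_{r+1})\le\tau_{r+1}-\tau_r<k$. So this distance is attained by two nodes that are near at $\tau_r$. By (∗), the trips into and out of the $r$th visit use the same node, which we call $x_r$.

Define the *lateness* $\lambda_r=\tau_r-i(x_r)$, and put $\delta_r=i(x_{r+1})-i(x_r)$. Then

$$\lambda_{r+1}-\lambda_r\ge\big(\operatorname{dist}(x_r,x_{r+1})-\delta_r\big)+a_{x_r}(\tau_r)+a_{x_{r+1}}(\tau_r),\tag{3}$$

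and all three terms on the right are nonnegative. We claim that

$$\lambda_{r+1}-\lambda_r\ge\theta|\lambda_r|.\tag{4}$$

If $\lambda_r\ge0$, the second term of (3) equals $\theta\lambda_r$. If $\lambda_r<0$ and $\delta_r\ge1$, the third term is at least $\theta|\lambda_r|$. If $\lambda_r<0$ and $\delta_r\le0$, the first term is at least 1 and the second is at least $\theta(|\lambda_r|-1)$. This proves (4).

Call the $r$th trip *forward* if $x_{r+1}$ is a neighbor of $x_r$ in the next layer. We also claim that

$$\lambda_{r+1}-\lambda_r\ge\theta\quad\text{if the $r$th trip is not forward.}\tag{5}$$

If $\delta_r\le1$, the first term of (3) is at least 1. If $\delta_r\ge2$, the intervals defining $a_{x_r}$ and $a_{x_{r+1}}$ are at distance at least 1, so the last two terms sum to at least $\theta$. This proves (5).

By (4), the lateness never decreases. So the indices $r<p$ form three consecutive, possibly empty, ranges, on which

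$$\lambda_r\le-\theta/2,\qquad|\lambda_r|<\theta/2,\qquad\lambda_r\ge\theta/2,$$

respectively. Within the first range, each step multiplies $|\lambda_r|$ by at most $1-\theta\le1/(1+\theta)$. Within the third, each step multiplies it by at least $1+\theta$. By (2), $|\lambda_r|\le2k/\theta$ for all $r<p$. Hence each of these two ranges has size at most

$$1+\frac{\ln(4k/\theta^2)}{\ln(1+\theta)}\le1+\frac{6\ln k}\theta,$$

where we used $\theta\ge2/k$ and $\ln(1+\theta)\ge\theta/2$. Together with the last visit, they account for at most $15(\ln k)/\theta$ visits.

By (5), all trips within the middle range are forward. A path of forward trips consists of whole lanes and at most two incomplete ones. The incomplete lanes account for at most $2s$ visits. ∎

**Theorem 5** *There is an absolute constant $\gamma>0$ with the following property. Fix integers $k\ge2$ and $c\ge1$, and a real $\eta\in[0,1]$. Unless P = NP, neither path-TDO nor cycle-TDO with travel times in $[1,k]$ and drift at most $\eta$ has a polynomial-time $(\gamma(1+\mu(k,c,\eta)),c)$-approximation algorithm.*

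PROOF. Write $\mu=\mu(k,c,\eta)$, and put $C=191+144A$ and $\gamma=1/(3C)$. If $\mu<16$, the stated ratio is less than 1, which is impossible even with a single site. So assume $\mu\ge16$.

Put $\kappa=k^{1/(c+1)}$, so that $\kappa\ge c\mu\ge16c$. Let $L$ be the power of two in $(\kappa/4,\kappa/2]$, and let $\theta=1/\lceil2/\eta\rceil$. Then $L>4c$ and $2/k\le\eta/3\le\theta\le\eta/2$.

Apply *Road*, with $M=k$, to the lists of Lemma 3. This takes polynomial time and produces an instance of drift at most $\eta$.

In the YES case, let the sets $X_{e,j(e)}$ be pairwise disjoint. Follow the lanes $(\sigma,j(\lfloor\sigma/K\rfloor))$ for $\sigma=0,\dots,mK-1$, visiting the node in layer $i$ at time $i$. At that time, $a_x$ vanishes on layers $i$ and $i+1$, so every trip takes time 1. Since $\gcd(J,K)=1$, the $K$ lanes used for a given $e$ belong to $K$ different copies. Hence no site is repeated. There is also enough time to return to the start, so $\mathrm{OPT}\ge T$ in both versions of the problem.

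In the NO case, consider any $c$-tour. Its visits lie in at most $T/k+2\le3T/k$ periods. Apply Lemma 4 to each period. The resulting traversals consist of disjoint sets of visits. So, within each of the $K$ copies, no element lies in more than $c$ traversed sets. By Lemma 3, the traversals cover at most $K\cdot14cms/L=14cT/L$ sites.

Since $c(c+1)\le2^{c+1}$ and $2L\le\kappa$, we have $s\le24A\kappa^c=24Ak/\kappa$. The value of the tour is therefore at most

$$T\left(\frac{14c}L+\frac{6s}k+\frac{45\ln k}{\theta k}\right)\le T\cdot\frac{56+144A+135}\mu=\frac{CT}\mu.$$

As $\gamma(1+\mu)<\mu/C$, an algorithm with the stated ratio would distinguish the two cases. ∎

## 6 Matching algorithms

For every integer $i\ge0$ with $(i+3)k\le t$, define the *window* $I_i=[ik,(i+2)k]$. Divide the windows into three *classes* according to $i\bmod3$.

Tours lying in different windows of one class can be glued into a single tour, since these windows are at least $k$ apart. If one piece ends at the site where the next begins, the traveler simply waits there. The result can also be closed by time $t$.

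A tour inside a window has at most $2k+1$ visits. The sequences of sites that are feasible in a window can therefore be enumerated in time $n^{O(k)}$ times a polynomial in the input size, by computing earliest arrival times.

Both algorithms below are run on each of the three classes. They also search all admissible 1-tours with at most $6k$ sites, and return the best tour found. We may thus assume $\mathrm{OPT}>6k$.

Fix an optimal 1-tour, and let $O_i$ be its set of sites visited during $[ik,(i+1)k)$. These sets are disjoint, and $|O_i|\le k$. At most $3k$ visits belong to indices $i$ that have no window. So some class satisfies

$$\sum_i|O_i|\ge\mathrm{OPT}/6.\tag{6}$$

From now on, $i$ ranges over this class. The first algorithm is the greedy procedure of [9], applied to our windows.

**Algorithm** *WindowGreedy*

INPUT: An instance of TDO and a class of windows;

OUTPUT: 1-tour.

(1) For each window in turn, choose a largest 1-tour inside it through sites not chosen earlier;

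(2) Glue the chosen tours.

**Lemma 6** *WindowGreedy yields ratio $O(\sqrt k)$ on all instances, and ratio $O(1+\eta k/\ln k)$ on instances of drift at most $\eta$.*

PROOF. Let $V$ be the set of chosen sites, let $g=|V|$, and let $g_i$ be the number of sites chosen in $I_i$. We may assume $V\ne S$, so every $g_i$ is at least 1.

Put $y_i=|O_i\cap V|$. The sites of $O_i\setminus V$ form at most $y_i+1$ contiguous pieces of the optimal tour. Each piece was available in $I_i$, and so has at most $g_i$ sites. Therefore

$$|O_i\setminus V|\le\min\{k,\ g_i(y_i+1)\}\le\sqrt{k\,g_i(y_i+1)}\le\tfrac12\sqrt k\,(g_i+y_i+1).$$

Summing over $i$ and using (6) gives $\mathrm{OPT}\le(6+9\sqrt k)g$.

Now let the drift be at most $\eta$. By the first bound, we may assume that $k$ exceeds a suitable absolute constant. The visits $(v_r,\tau_r)$ of the optimal tour satisfy

$$d_{\tau_r}(v_r,v_{r'})\le(1+\eta j)(\tau_{r'}-\tau_r)\quad\text{whenever }0<r'-r\le2^j.\tag{7}$$

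This is clear if $r'=r+1$. Otherwise, choose $h$ strictly between $r$ and $r'$ with $h-r\le2^{j-1}$ and $r'-h\le2^{j-1}$. Then (7) follows by induction on $j$ from

$$d_{\tau_r}(v_r,v_{r'})\le d_{\tau_r}(v_r,v_h)+d_{\tau_h}(v_h,v_{r'})+\eta(\tau_h-\tau_r).$$

Put $j=\lceil\log_2k\rceil$ and $\Delta=\min\{k,(\ln k)/(2\eta)\}$, with $\Delta=k$ if $\eta=0$. Split $[ik,(i+1)k)$ into $\lceil k/\Delta\rceil$ intervals of length at most $\Delta$.

Take the sites of $O_i\setminus V$ belonging to one of these intervals, and visit them in their original order. Leave the first at its original moment, and leave each later one as soon as possible, but not before its original moment. By (7), a delay $\lambda\ge0$ at $v_r$ leads to a delay of at most

$$(1+\eta)\lambda+\eta j(\tau_{r'}-\tau_r)+1/k$$

at the next retained site $v_{r'}$. There are at most $\Delta$ trips, so every delay is at most

$$(1+\eta)^\Delta(\eta j\Delta+1)\le\sqrt k\,\big(\tfrac12j\ln k+1\big)\le k.$$

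This tour lies inside $I_i$, and hence has at most $g_i$ sites. It follows that $|O_i\setminus V|\le\lceil k/\Delta\rceil g_i$. By (6), $\mathrm{OPT}\le12(1+\eta k/\ln k)g$. ∎

For the second algorithm, put

$$b=\max\big\{8,\ \lceil(8k/c!)^{1/(c+1)}\rceil\big\}.$$

Since $c!\ge(c/e)^c$, we have $b=O(1+k^{1/(c+1)}/c)$. Let $\mathcal P_i$ consist of the site sets of the 1-tours inside $I_i$ that have at most $\lceil k/b\rceil$ sites.

**Algorithm** *WindowRound*

INPUT: An instance of TDO, a class of windows, an integer $c$;

OUTPUT: $c$-tour.

(1) Maximize $\sum_i\sum_{P\in\mathcal P_i}|P|\,z_{i,P}$ subject to $z\ge0$,

$$\sum_{P\in\mathcal P_i}z_{i,P}\le1\ \text{ for every }i,\qquad\sum_i\sum_{P\in\mathcal P_i:\,v\in P}z_{i,P}\le\frac1b\ \text{ for every site }v;$$

(2) Independently for each $i$, choose $P_i=P$ with probability $z_{i,P}$, and $P_i=\emptyset$ with the remaining probability;

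(3) Simultaneously discard every $P_i$ containing a site that lies in more than $c$ chosen sets, and glue the tours of the remaining sets.

**Lemma 7** *For fixed $k$ and $c$, WindowRound can be derandomized in polynomial time, and yields a $(12b,c)$-approximation on all instances.*

PROOF. Cut each $O_i$ into at most $b$ contiguous pieces of at most $\lceil k/b\rceil$ sites, and give each piece weight $1/b$. This is a feasible solution. By (6), the optimum $Z$ of the linear program is at least $\mathrm{OPT}/(6b)$.

Let $N_i(v)$ be the number of indices $i'\ne i$ with $v\in P_{i'}$, and put

$$\Phi=\sum_i\sum_{v\in P_i}\left(1-N_i(v)-\sum_{u\in P_i}\binom{N_i(u)}c\right).$$

Each summand is at most 1. It is positive only if $P_i$ is kept and $v$ lies in no other chosen set. So the value of the output is at least $\Phi$.

The variables $N_i(\cdot)$ are independent of $P_i$. Each is a sum of independent indicators with total mean at most $1/b$. Hence $\mathbb E\binom{N_i(u)}c\le1/(b^cc!)$, and

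$$\mathbb E\,\Phi\ge Z\left(1-\frac1b-\frac{k/b+1}{b^cc!}\right)\ge Z\left(1-\frac38\right)\ge\frac{\mathrm{OPT}}{12b}.$$

The function $\Phi$ is a polynomial of degree at most $c+1$ in the indicators of the choices, so its conditional expectations can be computed in polynomial time. Fixing the sets $P_i$ one at a time gives an outcome with $\Phi\ge\mathbb E\,\Phi$. ∎

Taking the better of the two outputs gives the following result.

**Theorem 8** *For fixed $k\ge2$ and $c\ge1$, path-TDO and cycle-TDO with travel times in $[1,k]$ have deterministic polynomial-time $(\rho,c)$-approximation algorithms with $\rho=O(1+k^{1/(c+1)}/c)$. On instances of drift at most $\eta\in[0,1]$, they achieve $\rho=O(1+\mu(k,c,\eta))$. The hidden constants are absolute.*

Since $\ln k<\sqrt k$, we have $\mu(k,c,1)=k^{1/(c+1)}/c$. So Theorem 5 matches both bounds of Theorem 8. The case $c=1$ reads as follows.

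**Corollary 9** *Unless P = NP, the best polynomial-time approximation ratio for path-TDO and cycle-TDO without revisits, with travel times in $[1,k]$ for a fixed $k$, is $\Theta(\sqrt k)$. This remains true on instances of drift at most $(\ln k)/\sqrt k$.*

## 7 Final remarks

The constant $\gamma$ is small and depends on the exponent in the parallel repetition theorem. Our results thus exclude the ratio $2+\varepsilon$ only for large $k$. We do not know the smallest $k$ for which it is unattainable, or the leading constant in Corollary 9.

The reduction uses time dependence to keep apart the different nodes that represent one site. With time-independent travel times, the traveler could change lanes at every shared site. The example in Section 1 shows that the greedy procedure can still lose a factor $\Omega(\sqrt k)$ on time-independent instances that violate the triangle inequality. Whether every polynomial-time algorithm must do so is not settled here.
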